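\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\bf\Large Exact Generation of Judgment Post Stratified and Ranked Set Samples using $n(H+1)/2+O(H\sqrt n)$ Random Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Takahasi--Wakimoto inequality says that ranking in sets of size $H$ improves the efficiency of the sample mean by a factor of at most $(H+1)/2$. In this work, we show that the same factor limits the gain in every statistical problem. A judgment post stratification (JPS) sample, or a balanced ranked set sample, of size $n$ is built from $nH$ units. We prove that it can be extracted, with exactly the right distribution, from a simple random sample whose size is drawn in advance and has mean at most $n(H+1)/2+CH\sqrt n$, where $C$ is an absolute constant. One extraction rule serves for every population and for every perfect or imperfect ranking that is based on a score. We then show that no exact method can use fewer than $n(H+1)/2$ observations, and that for JPS the order $H\sqrt n$ of the remainder is also optimal. Consequently, in any model and under any nonnegative loss, the risk of any ranked sample procedure is matched, up to a factor $1+o(1)$, by a procedure using $(1+o(1))n(H+1)/2$ ordinary observations, uniformly in the set size. Finally, we show that the factor $(H+1)/2$ cannot be reduced by allowing a vanishing error, and that it can be exceeded by a consistent ranker who does not use a score.
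\end{abstract}

\section{Introduction}\label{Sec1}
Measuring a unit is often far more expensive than deciding which of two units is larger. Forage plots can be ordered by eye before they are harvested, and patients can be ordered by waist size without a body scan. Ranked set sampling (RSS) and judgment post stratification (JPS) use such orderings to improve on simple random sampling (SRS).

RSS goes back to \citet{mc}. In its balanced form, $n$ independent sets of $H$ units are ranked and one unit of each set is measured, every rank being chosen $n/H$ times. McIntyre observed that, for common populations, the resulting mean is nearly $(H+1)/2$ times as efficient as the SRS mean. \citet{tw} proved that under perfect ranking this efficiency always lies between $1$ and $(H+1)/2$, and \citet{dc} studied the effect of ranking errors. The comparison with SRS has since been made for one problem after another. \citet{ss}, \citet{hu} and \citet{dz} treated the cumulative distribution function (CDF). \citet{st} and \citet{ch} compared Fisher informations, and \citet{ja} compared entropies and divergences. \citet{fr} showed that an imperfect ranking can carry more Fisher information than a perfect one, so upper bounds for imperfect rankings do not follow automatically from the perfect case.

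JPS was introduced by \citet{msw}. Here an SRS sample of size $n$ is measured, and each measured unit is ranked within a set completed by $H-1$ new, unmeasured units. \citet{azg} studied empirical and kernel estimators of the CDF in this design. They showed that ranking does not increase the asymptotic variance, and they proposed plug-in functionals and isotonized estimators as the next cases to examine. The largest relative efficiencies in their body fat study are $1.93$, $2.76$ and $4.15$ for $H=3,5,10$, while McIntyre's factor is $2$, $3$ and $5.5$.

Each of these results concerns a particular estimator, parameter or measure of information. The question behind them is how many ordinary observations a ranked sample is worth when the model, the loss and the procedure are arbitrary. In the sense of \citet{bl} and \citet{lc}, this asks how large an SRS sample must be in order to reproduce the ranked sample without knowledge of the population. The obvious method uses all $nH$ units, and we know of no earlier improvement on it. We prove that the smallest expected size $N^*_{jps}$ which suffices for exact reproduction of a JPS sample satisfies
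\begin{equation}\label{main}
\frac{\sqrt{n(H^2-1)}}{6}\ \le\ N^*_{jps}-\frac{n(H+1)}2\ \le\ CH\sqrt n
\qquad(n\ge1,\ H\ge2),
\end{equation}
with an absolute constant $C$. For balanced RSS the same holds with $0$ on the left. In particular, a single RSS cycle, which involves $H^2$ units, can be generated from $H^2/2+O(H^{3/2})$ observations.

Exact simulation from an unknown distribution has mostly been studied for coins \citep{vn,ko,me}. \citet{mu} compared large samples from two-state experiments, and \citet{ll} compared experiments through what they can generate under sequential sampling. Our problem is nonparametric, and our construction is explicit and holds at every sample size. It borrows the rejection step of \citet{vn}, the idea of recycling discarded information \citep{pe}, and the risk sets used for truncated data \citep{lb}. Its new feature is that one unit is made to answer two comparisons, and the answers are exactly independent.

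In Section \ref{Sec2}, we define selection plans and prepare some tools. In Sections \ref{Sec3} and \ref{Sec4}, we construct the plans for JPS and RSS. Section \ref{Sec5} contains the lower bounds. The consequences for inference are derived in Section \ref{Sec6}, and Section \ref{Sec7} gives some final remarks.

\section{Introduction of the Selection Plan}\label{Sec2}
Each unit carries a measurement $X$, with values in a standard Borel space, and a real \textsf{score} $Y$. Units are independent and identically distributed (i.i.d.), and the joint law of $(X,Y)$ is arbitrary. Sets are ranked by score, with ties broken at random. This covers perfect ranking ($Y=X$), the Dell--Clutter model ($Y=X+\text{error}$), and ranking by any concomitant variable. A JPS or balanced RSS sample is written as $\{(X_i,R_i),\ i=1,\dots,n\}$, where $R_i$ is the rank of the measured unit in its set. Throughout, $H\ge2$, and in the case of RSS, $H$ divides $n$. The letter $C$ denotes absolute constants.

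\begin{definition}
A \textsf{selection plan} is a random vector $(N;I_1,\dots,I_n;R_1,\dots,R_n)$ of integers, independent of the data, in which $I_1,\dots,I_n$ are distinct elements of $\{1,\dots,N\}$. To apply it, draw an SRS sample of size $N$, sort it by score, and report the measurement in position $I_i$ with the label $R_i$, for $i=1,\dots,n$. The plan is \textsf{exact} for a design if the reported sample has the distribution of that design for every joint law of $(X,Y)$.
\end{definition}

Let $G$ be the CDF of $Y$. Replacing $Y$ by $U=G(Y-)+W\{G(Y)-G(Y-)\}$, where $W$ is an independent uniform variable that breaks ties, does not change the order of the units. We may therefore assume that scores are uniform on $(0,1)$, provided that we only compare them and never use their values. In a JPS sample, the scores $U_i$ of the measured units are then i.i.d.\ uniform, and given them the $R_i-1$ are independent $\mathrm{Bin}(H-1,U_i)$ variables. In both designs, given the ranks, the $U_i$ are independent $\mathrm{Beta}(R_i,H+1-R_i)$ variables.

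A \textsf{comparison scheme} reads units one at a time and uses only comparisons between their scores. It stops after an almost surely finite number $N$ of units, called its \textsf{cost}. We identify a unit with its score, and call it \textsf{fresh} if it has not been read before. Infinite fresh sequences are read only as far as needed.

\begin{lemma}\textbf{(From schemes to plans)}\label{plan}
Suppose that a comparison scheme returns $n$ of the units it has read, with labels, and that the returned pairs $(U_i,R_i)$ have the joint law of the JPS or the balanced RSS design. Then that design has an exact plan whose size $N$ is distributed as the cost of the scheme.
\end{lemma}

\begin{proof}
Run the scheme on artificial uniform variables. Record its cost $N$, the positions $I_i$ of the returned units among the $N$ sorted scores, and the labels. This defines a plan. The event that $N=k$ and that the positions and labels take given values depends only on the rank vector of the first $k$ scores, which is independent of their order statistics. Hence applying the plan to an independent sample gives the same law of $(U_i,R_i)_{i\le n}$ as the scheme does. In particular, the positions are almost surely distinct. Given these pairs, both in the plan and in the design, the measurements are independent and $X_i$ has the conditional law of $X$ given $U=U_i$.
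\end{proof}

We use two standard facts. First, for independent real variables $T_1,\dots,T_k$, not necessarily identically distributed,
\begin{equation}\label{ks}
\E\sup_t\Big|\sum_{i=1}^k\{\I(T_i\le t)-\Prb(T_i\le t)\}\Big|\le4\sqrt k .
\end{equation}
Indeed, symmetrization bounds the left side by twice the expected maximum modulus of a $k$-step simple random walk, and Doob's inequality applies.

The second is the \textsf{queue bound}. Suppose that at each step some customers arrive and then some services are offered. A service removes one waiting customer, and is lost if nobody waits. Let $S_j$ be the number of arrivals minus the number of services offered up to step $j$, with $S_0=0$. After step $j$ there are $S_j-\min_{i\le j}S_i$ waiting customers, and $-\min_{i\le j}S_i$ services have been lost. So if $\max_j|S_j|\le D$, then at most $2D$ customers wait after any step, and at most $D$ services are lost.

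The next lemma shows that conditional draws which are examined only on disjoint intervals can share their units.

\begin{lemma}\textbf{(Sharing of conditional draws)}\label{share}
Fix the scores of some units already read: a point $c<1$, finitely many starting points $a_i\le c$, and caps $e_i>a_i$, where $e_i=1$ is also allowed. Let $1\le d_i\le h_i\le h$ be integers. A comparison scheme can produce independent variables $Z_i$, where $Z_i$ is distributed as the minimum of $e_i$ and the $d_i$th smallest of $h_i$ independent uniforms on $(a_i,1)$, at expected cost at most
\[
\frac h{1-c}\;\E\max_t\#\{i:a_i\le t<Z_i\}.
\]
\end{lemma}

\begin{proof}
A \textsf{bundle} consists of $h$ fresh sequences, each read up to its first term exceeding $c$. Its expected cost is $h/(1-c)$. For $a\le c$, let $\rho_l(a)$ be the first term of its $l$th sequence that exceeds $a$. The bundle performs task $i$ by computing $Z_i$ from $\rho_1(a_i),\dots,\rho_{h_i}(a_i)$. It begins with the remaining task having the smallest starting point. After producing $Z_i$, it takes the remaining task with the smallest starting point $\ge Z_i$. Ties are resolved by index. If tasks remain but none qualifies, a new bundle is opened.

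Fix a bundle and condition on the earlier ones. Let $\mathcal F(a)$ be generated by the terms preceding $\rho_l(a)$ in sequence $l$, for $l=1,\dots,h$. The variables $\rho_l(a)$ are i.i.d.\ uniform on $(a,1)$ and independent of $\mathcal F(a)$. For $a'\le a$, the event $\{\rho_l(a')\le a\}$ and the variable $\min\{\rho_l(a'),a\}$ are $\mathcal F(a)$-measurable. When the bundle takes task $i$, all its previous outputs are at most $a_i$. Hence the event that task $i$ is its $j$th task, together with the previous outputs on this event, is determined by $\mathcal F(a_i)$. Thus each task is chosen on the basis of earlier outputs, and given these outputs it has the prescribed law. The same description applies to a family of independent variables inspected in this adaptive order, so the joint laws agree.

If bundle number $b$ performs task $i$, then each earlier bundle passed over $a_i$, so $a_i\in[a_j,Z_j)$ for one of its tasks $j$. Also $a_i\in[a_i,Z_i)$. The number of bundles is therefore at most $\max_t\#\{i:a_i\le t<Z_i\}$. Whether a bundle is opened depends only on the earlier bundles, and Wald's identity gives the bound.
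\end{proof}

\section{JPS Generation using Each Unit Twice}\label{Sec3}
A JPS sample consists of $n$ measured units and $n(H-1)$ comparisons with fresh units. We show that a comparison costs only half a unit. The idea is that comparing a fresh unit $V$ with a measured unit $b$ answers two questions: whether a random unit falls below $b$, and whether a random unit falls below $V$. The second answer can be passed to another measured unit close to $V$. Used naively, the answers would be dependent and slightly biased. The construction below removes both defects at a cost of order $\sqrt n$.

\begin{theorem}\textbf{(Half a unit per comparison)}\label{half}
Let $U_1,\dots,U_n$ be i.i.d.\ uniform scores that have already been read. There is a comparison scheme which reads on average at most $n/2+C\sqrt n$ further units and returns bits $B_1,\dots,B_n$ that, given $U_1,\dots,U_n$, are independent with $\Prb(B_i=1\mid U_1,\dots,U_n)=U_i$.
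\end{theorem}

\begin{proof}
If $n$ is odd, obtain $B_n$ by comparing $U_n$ with a fresh unit. We may thus assume $n=2k$ with $k\ge1$. Call the first $k$ scores $b_1,\dots,b_k$ and the others $w_1,\dots,w_k$. Read fresh units $V_1,\dots,V_k$, and give $b_i$ the bit $\I(V_i<b_i)$. Let $c$ be the median of five more fresh units, and put $\gamma=1/\{c(1-c)\}$. The density of $c$ is $30c^2(1-c)^2$, so $\E\gamma^2=30$.

Let $\mathcal G$ be generated by $c$, all $b_i$ and $w_i$, and these $k$ bits. It remains to produce bits for the $w_i$ which, given $\mathcal G$, are independent with means $w_i$. We describe the construction for the $w_i$ above $c$. For those below $c$, we apply it after the reflection $t\mapsto1-t$, with separate fresh sequences, and complement the resulting bits.

\medskip
\noindent\emph{Step 1: Leaders and followers.}
Call $V_i$ a \textsf{crosser} if $b_i<c<V_i$. Let $L$ be the number of crossers, and put
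\[
p=\#\{i:b_i<c\},\qquad \ell=\lfloor p(k-p)/k\rfloor .
\]
Note that $\ell$ is $\mathcal G$-measurable. We form two ordered lists of units, each unit having an \textsf{entry point}.
\begin{itemize}
\item The \textsf{leaders} are the $V_i$ with $c<b_i<V_i$, with entry point $b_i$, followed by exactly $\ell$ units with entry point $c$. The latter are the first $\min(L,\ell)$ crossers in index order, completed if $L<\ell$ by the first $\ell-L$ terms above $c$ of a fresh sequence.
\item The \textsf{followers} are the $V_i$ with $b_i>c$ and $V_i<b_i$, with entry point $b_i$, followed by an infinite fresh sequence with entry point $1$. We call these the original and the reserve followers.
\end{itemize}
A follower $V$ will be used only through $\max(V,c)$. Likewise, a follower of the reflected construction is used only through $\min(V,c)$.

Given $\mathcal G$, the $V_i$ are independent and uniform on $(0,b_i)$ or $(b_i,1)$. Condition further on the truncated followers of both constructions. This determines which units cross $c$ in either direction, and those units are then independent and uniform on the far side of $c$. Since exactly $\ell$ leaders enter at $c$ in each construction, the conditional law of the leaders does not depend on the truncated followers. Therefore, given $\mathcal G$, \emph{all leaders and truncated followers of both constructions are independent}. A leader is uniform above its entry point, and a follower is uniform below its entry point before truncation. In particular, the two constructions are independent given $\mathcal G$.

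\medskip
\noindent\emph{Step 2: Pairs.}
Let $c=z_0<z_1<\dots<z_q=1$, where $z_1,\dots,z_{q-1}$ are the $b_i$ and $w_i$ above $c$. Cell $j$ is the interval $(z_{j-1},z_j]$. In cell $j$, a leader $V$ with entry point $e$ is \textsf{at risk} if $e\le z_{j-1}<V$. A follower $V'$ with entry point $e'$ is at risk if $V'\le z_j\le e'$. Let $A_j$ be the number of leaders at risk, and pair them, in list order, with the first $A_j$ followers at risk. For each such pair $(V,V')$ record
\[
\xi=\I(V\le z_j),\qquad \eta=\I(V'\le z_{j-1}).
\]
Arrange all pairs by increasing $j$, and in list order within a cell. The number $A_j$ equals the number of leaders with entry point $\le z_{j-1}$ minus the sum of the $\xi$'s in earlier cells. Hence $\mathcal G$ and the earlier records determine whether there is a next pair and in which cell it is formed.

We claim that, given $\mathcal G$ and all earlier records, the variables $\xi$ and $\eta$ of the next pair, in cell $(u,v]$ say, are independent with
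\begin{equation}\label{weights}
\Prb(\xi=1)=\frac{v-u}{1-u},\qquad \Prb(\eta=1)=\frac uv .
\end{equation}
To see this, first reveal the leaders cell by cell from left to right. On reaching $(u,v]$, the leaders at risk are i.i.d.\ uniform on $(u,1)$. So the probability of any feasible array of $\xi$'s is the product of its Bernoulli weights from \eqref{weights}. Now condition on the leaders, which fixes all $A_j$, and reveal the followers cell by cell from right to left. On reaching $(u,v]$, we know which followers are at risk and which of them are paired. Each of them is at most $u$ with probability $u/v$, independently. So all $\eta$'s are conditionally independent, with the weights in \eqref{weights}. The probability of a feasible array of records is therefore the product of all its weights. This is also its probability when the records are generated one after another according to \eqref{weights}, which proves the claim.

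Say that a pair \textsf{fires} if at least one of its members lies in the cell, that is, if $(\xi,\eta)\ne(0,1)$. By \eqref{weights},
\[
\Prb(\text{fires},\ \eta=1)=u\,\frac{v-u}{v(1-u)},\qquad
\Prb(\text{fires},\ \eta=0)=(1-u)\,\frac{v-u}{v(1-u)} .
\]
Consequently,
\begin{equation}\label{coin}
\Prb(\eta=1\mid\mathcal G,\ \text{earlier records},\ \text{the pair fires})=u .
\end{equation}

\medskip
\noindent\emph{Step 3: The remaining bits.}
Go through the pairs in order. A pair that fires in cell $(u,v]$ \textsf{serves} the smallest unserved $w_i>c$, provided that $w_i\le u$. Otherwise it is ignored. A served $w_i$ receives the bit $\eta\zeta_i$, where the $\zeta_i$ are independent Bernoulli variables with means $w_i/u$, given everything so far. If $w_i=u$, we take $\zeta_i=1$. The other $\zeta_i$ are obtained after all services have been assigned, from the mirror image of Lemma \ref{share} with $h=1$. Namely, $Z_i$ is the maximum of $w_i$ and a uniform variable on $(0,u)$, and $\zeta_i=\I(Z_i=w_i)$. Finally, each unserved $w_i>c$ is compared with a fresh unit.

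The $\zeta_i$ do not affect the services, so in computing the joint law we may regard each as drawn at the moment of service. The bits are then produced in increasing order of the $w_i$, the unserved ones coming last. Before a pair is examined, the past determines which $w_i$, if any, it would serve. By \eqref{coin}, given this past and the event that the pair fires, the new bit has mean $u\cdot w_i/u=w_i$. A comparison with a fresh unit also has mean $w_i$. Summing over the possible moments of service, each bit has mean $w_i$ given $\mathcal G$ and the preceding bits. Hence the bits have exactly the required law.

\medskip
\noindent\emph{Step 4: Supply and demand nearly agree.}
Let $\Delta$ be the sum of the three quantities $\sup_t|\#\{i:T_i\le t\}-kt|$ for $T=b,w,V$, and put $\Lambda=\Delta+|L-\ell|$. Given $c$, we have $L\sim\mathrm{Bin}(k,c(1-c))$, $p\sim\mathrm{Bin}(k,c)$ and $|\ell-kc(1-c)|\le|p-kc|+1$. Together with \eqref{ks}, this gives
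\begin{equation}\label{lambda}
\E(\Lambda\mid c)\le14\sqrt k .
\end{equation}

Let $A_j'=\#\{i:V_i\le z_j\le b_i\}$ be the number of original followers at risk in cell $j$, and let $A_j^0=\#\{i:b_i\le z_{j-1}<V_i\}$. Then $|A_j-A_j^0|\le|L-\ell|$. For $t$ different from all $b_i$ and $V_i$,
\[
\#\{i:b_i<t<V_i\}-\#\{i:V_i<t<b_i\}=\#\{i:b_i<t\}-\#\{i:V_i<t\}\in[-\Delta,\Delta].
\]
As $t\downarrow z_{j-1}$, the first count on the left becomes $A_j^0$ and the second is at most $A_j'$. As $t\uparrow z_j$, the first is at most $A_j^0$ and the second becomes $A_j'$. Thus $|A_j^0-A_j'|\le\Delta$, and
\begin{equation}\label{balance}
|A_j-A_j'|\le\Lambda\qquad(j=1,\dots,q).
\end{equation}

Let $\phi_j$ be the number of pairs that fire in cell $j$. Every $V_i$ in that cell is a leader at risk, a discarded crosser, or an original follower at risk. Therefore
\begin{equation}\label{fire}
\sum_{j=1}^q\big|\phi_j-\#\{i:z_{j-1}<V_i\le z_j\}\big|\le|L-\ell|+M_1+M_2 .
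\end{equation}
Here $M_1$ counts the original followers that are unpaired in the cell containing them, and the reserve followers that are paired in the cell containing them. The term $M_2$ counts the pairs with both members in their cell.

In cell $j$, the unpaired original followers at risk and the paired reserve followers number $|A_j-A_j'|$ in total. In the right-to-left exposure of Step 2, each lies in the cell with conditional probability $(z_j-z_{j-1})/z_j$. As $z_j\ge c$, \eqref{balance} gives $\E(M_1\mid c)\le\gamma\,\E(\Lambda\mid c)$.

For $M_2$, condition only on $c$ and on the $b_i$ and $w_i$. The mean of $A_j$ is then at most $\{k+\ell/(1-c)\}(1-z_{j-1})\le2k(1-z_{j-1})/(1-c)$. By \eqref{weights}, the mean of $M_2$ is at most $2k\gamma\sum_j(z_j-z_{j-1})^2$. The cells lie in distinct spacings of $2k$ uniform points, and the sum of the squares of these spacings has mean $1/(k+1)$. Hence $\E(M_2\mid c)\le2\gamma$.

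Now put
\[
D=\max_{j\le q}\Big|\#\{i:c<w_i<z_j\}-\sum_{s\le j}\phi_s\Big| .
\]
The numbers of $w_i$ and of $V_i$ in any interval differ by at most $2\Delta$. So \eqref{fire} gives $D\le2\Lambda+M_1+M_2$, and
\begin{equation}\label{D}
\E(D\mid c)\le C\gamma\sqrt k .
\end{equation}

\medskip
\noindent\emph{Step 5: The cost.}
Besides the $V_i$ and the five units defining $c$, the construction reads units for four purposes. We bound their expected numbers given $c$.
\begin{itemize}
\item Completing the leaders costs $\E\{(\ell-L)^+\mid c\}/(1-c)\le\gamma\,\E(\Lambda\mid c)$.
\item A reserve follower below $c$ is at risk in every cell. It suffices to read the reserve until $\max_j|A_j-A_j'|$ such units have appeared. This number does not depend on the reserve, so by \eqref{balance} the cost is at most $\gamma\,\E(\Lambda\mid c)$.
\item Regard the services as a queue. At step $j$, the score $z_{j-1}$ arrives if it is one of the $w_i$, and $\phi_j$ services are offered. At most $2D$ scores wait after any step. The unserved scores thus cost at most $2\,\E(D\mid c)$.
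\item An interval $(w_i,u]$ of Step 3 meets cell $j$ only if $w_i$ is waiting after step $j$. So no point is covered by more than $2D$ of these intervals. By Lemma \ref{share}, the $\zeta_i$ cost at most $2\gamma\,\E(D\mid c)$.
\end{itemize}
By \eqref{lambda} and \eqref{D}, the sum is at most $C\gamma^2\sqrt k$. The same holds for the reflected construction. Since $\E\gamma^2=30$, the total expected cost is at most $k+C\sqrt k$. Every step uses only comparisons, and the proof is complete.
\end{proof}

We can now prove the upper bound in \eqref{main}.

\begin{theorem}\textbf{(Exact generation of a JPS sample)}\label{jps}
For all $n\ge1$ and $H\ge2$, the JPS design has an exact selection plan with
\[
\E N\le\frac{n(H+1)}2+CH\sqrt n .
\]
\end{theorem}

\begin{proof}
Read $U_1,\dots,U_n$. Apply Theorem \ref{half} to these scores $H-1$ times, with fresh units each time, and let $R_i-1$ be the sum of the $H-1$ bits of $U_i$. Given the scores, the $R_i-1$ are independent $\mathrm{Bin}(H-1,U_i)$ variables. The expected cost is at most $n+(H-1)(n/2+C\sqrt n)$, and Lemma \ref{plan} applies.
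\end{proof}

\section{RSS Generation using a JPS Sample}\label{Sec4}
One could enlarge a JPS sample until every post stratum holds $n/H$ units, but this is wasteful when the number of cycles is small. Instead, we move units from their own ranks to nearby ones.

\begin{theorem}\textbf{(Exact generation of a balanced RSS sample)}\label{rss}
For all $H\ge2$ and every positive multiple $n$ of $H$, the balanced RSS design has an exact selection plan with
\[
\E N\le\frac{n(H+1)}2+CH\sqrt n .
\]
\end{theorem}

\begin{proof}
Generate a JPS sample $(U_i,R_i)_{i\le n}$ by the scheme of Theorem \ref{jps}. Put $\nu=n/H$ and $\Gamma=\max_{s\le H}|\#\{i:R_i\le s\}-\nu s|$. The $R_i$ are i.i.d.\ uniform on $\{1,\dots,H\}$, so $\E\Gamma\le4\sqrt n$ by \eqref{ks}. We must fill $\nu$ slots of each rank. We treat the ranks $s\le\lceil H/2\rceil$. The other ranks are treated by reflection, using the JPS units with those ranks.

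At step $s=1,\dots,\lceil H/2\rceil$, the units with $R_i=s$ join a queue in index order, and the $\nu$ slots of rank $s$ are given to waiting units as far as possible. Units still waiting at the end are dropped. By the queue bound, at most $2\Gamma$ units wait after any step and at most $\Gamma$ slots stay empty. Fill each empty slot from a fresh set of $H$ units, at total cost at most $H\Gamma$.

Suppose that unit $i$ receives a slot of rank $s_i$. If $s_i=R_i$, keep it. If $s_i>R_i$, call it \textsf{moved}, and replace it by $Z_i$, the $(s_i-R_i)$th smallest of $H-R_i$ independent uniforms on $(U_i,1)$. The assignment depends only on the ranks. By the Markov property of order statistics, given the ranks, $(U_i,Z_i)$ is distributed as the $R_i$th and $s_i$th order statistics of $H$ uniforms, independently over $i$. So the slots are filled by independent variables with the required beta laws.

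It remains to generate the $Z_i$ cheaply. A moved unit has $R_i\le(H-1)/2$ and waits after step $R_i$, so at most $H\Gamma$ units are moved. Let $c$ be the $3H$th smallest of $4H-1$ fresh units. Then $c\sim\mathrm{Beta}(3H,H)$ has mean $3/4$, and $\E(1-c)^{-1}=(4H-1)/(H-1)\le7$.

For a moved unit with $U_i>c$, use plain rejection sampling. Given the ranks, with $R_i=r$, the expected cost that a moved unit incurs in this way is
\[
\E\Big\{\frac{H-r}{1-U_i}\,\I(U_i>c)\Big\}=H\,\Prb(U'>c)
\le16H\Big\{\frac1{4(H+1)}+\frac3{16(4H+1)}\Big\}\le5 .
\]
Here $U'\sim\mathrm{Beta}(r,H-r)$ is independent of $c$, and we used $\E U'\le1/2$ and Chebyshev's inequality. The expected total is at most $5H\,\E\Gamma$.

For the moved units with $U_i\le c$, use Lemma \ref{share} with $h=H$ and caps equal to $1$. Put
\[
\Omega(t)=\#\{\text{moved }i:U_i\le t\}-\#\{\text{moved }i:Z_i\le t\}.
\]
The conditional law of the $Z_i$ does not depend on $c$, so $\Omega$ is independent of $c$. The expected cost is therefore at most $7H\,\E\sup_t\Omega(t)$. Given the ranks, the mean of $\Omega(t)$ equals the mean of $\#\{\text{moved }i:R_i\le K<s_i\}$, where $K\sim\mathrm{Bin}(H,t)$. The units counted here are waiting after step $K$, so this mean is at most $2\Gamma$. Applying \eqref{ks} conditionally to each of the two counts in $\Omega$ gives $\E\sup_t\Omega(t)\le2\,\E\Gamma+8\sqrt n$.

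The additional expected cost is thus at most $CH\sqrt n$, and Lemma \ref{plan} completes the proof.
\end{proof}

\section{Some Optimality Results}\label{Sec5}
The lower bound holds for a much larger class than selection plans. A \textsf{sequential method} reads i.i.d.\ real observations from an unknown CDF $F$, may use their values and independent randomization, and returns $n$ pairs $(X_i,R_i)$ at an almost surely finite stopping time $N$. A selection plan applied with $Y=X$ is such a method. The proof compares orders of vanishing, as in the necessary condition of \citet{ko}.

\begin{theorem}\textbf{(Lower bound)}\label{lower}
Suppose that, for every continuous $F$, the output of a sequential method is distributed as a perfectly ranked JPS sample from $F$. Then, for every continuous $F$, almost surely
\begin{equation}\label{as}
N\ge\frac{n(H+1)}2+\Big|\sum_{i=1}^n\Big(R_i-\frac{H+1}2\Big)\Big| ,
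\end{equation}
and $\E N\ge n(H+1)/2+\sqrt{n(H^2-1)}/6$. Inequality \eqref{as} also holds for balanced RSS, where it reads $N\ge n(H+1)/2$.
\end{theorem}

\begin{proof}
Suppose that $\Prb_F(N=k,\ R_1=r_1,\dots,R_n=r_n)>0$. Choose $b$ so large that the intersection $E$ of this event with the event that all returned $X_i$ are at most $b$ still has positive probability. Let $F_\varepsilon$ be the mixture of $F$, with weight $\varepsilon$, and the uniform law on $(b,b+1)$. The event $E$ depends only on the first $k$ observations and the randomization, so $\Prb_{F_\varepsilon}(E)\ge\varepsilon^k\Prb_F(E)$.

In a genuine ranked sample, $R_i=r_i$ and $X_i\le b$ force at least $r_i$ units of the $i$th set to be at most $b$. Under $F_\varepsilon$ this has probability at most $2^H\varepsilon^{r_i}$. Exactness under $F_\varepsilon$ gives
\[
\varepsilon^k\,\Prb_F(E)\le2^{nH}\varepsilon^{r_1+\dots+r_n}.
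\]
Letting $\varepsilon\to0$ yields $k\ge\sum_ir_i$. By reflection, $k\ge\sum_i(H+1-r_i)$. The larger of these two sums is the right side of \eqref{as}.

For JPS, let $S=\sum_i\{R_i-(H+1)/2\}$. Then $\E S^2=n(H^2-1)/12$. The discrete uniform law has kurtosis below $3$, so $\E S^4\le3(\E S^2)^2$. H\"older's inequality gives
\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\sqrt{n(H^2-1)}}6 .\qedhere
\]
\end{proof}

Theorems \ref{jps} and \ref{lower} prove \eqref{main}, whether $N^*_{jps}$ is defined as the infimum of $\E N$ over exact plans or over exact sequential methods.

\begin{remark}
The randomness of $N$ is essential for exactness. In a JPS sample all ranks equal $H$ with positive probability. By \eqref{as}, an exact method with a fixed sample size needs all $nH$ observations.
\end{remark}

\section{Consequences for Statistical Inference}\label{Sec6}
Let $\mathcal P$ be any family of laws for $X$. Fix a \textsf{ranking mechanism}, that is, a conditional law of $Y$ given $X$ which is the same for all $P\in\mathcal P$. Scores for an SRS sample can then be simulated. If the mechanism varies with $P$, the next theorem remains true provided that the SRS sample comes sorted by its scores. Procedures may be randomized. From now on, $C$ is a fixed constant valid in Theorems \ref{jps} and \ref{rss}.

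\begin{theorem}\textbf{(The Takahasi--Wakimoto bound for all procedures)}\label{transfer}
Let $0<\delta<1$, and let $m$ be an integer with
\[
m\ge\frac{n(H+1)}2+\frac{CH\sqrt n}\delta .
\]
For every procedure $T$ based on a JPS or balanced RSS sample of size $n$, there is a procedure $T'$ based on an SRS sample of the fixed size $m$ such that, for all $P\in\mathcal P$ and every loss function $\mathcal L\ge0$,
\[
\E_P\,\mathcal L(P,T')\le\frac1{1-\delta}\,\E_P\,\mathcal L(P,T).
\]
Moreover, the laws of $T$ and $T'$ are within total variation distance $\delta$ for every $P$.
\end{theorem}

\begin{proof}
Take the plan of Theorem \ref{jps} or \ref{rss}. By Theorem \ref{lower}, $N-n(H+1)/2$ is nonnegative, so Markov's inequality gives $\Prb(N>m)\le\delta$. Draw the plan conditionally on $N\le m$, apply it to the first $N$ of the $m$ observations, and let $T'$ be the result of applying $T$ to the reported sample. The unconditioned plan is exact, so $(1-\delta)\Prb_P(T'\in A)\le\Prb_P(T\in A)$ for every measurable set $A$. Both assertions follow.
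\end{proof}

The theorem covers the CDF estimators of \citet{azg} with any data-driven bandwidth, their isotonized versions and plug-in functionals, and also tests and confidence sets. Let $\mathcal M_{srs}(n)$, $\mathcal M_{jps}(n)$ and $\mathcal M_{rss}(n)$ be the minimax risks of the three designs for a given model and nonnegative loss, or their Bayes risks for a given prior. Let $J_P$ be the law of one JPS pair $(X,R)$, and let $\KL$ denote the Kullback--Leibler divergence.

\begin{corollary}\label{cor}
Let $n>(2C)^4$ and $m_n=\lceil(1+n^{-1/4})\,n(H+1)/2\rceil$. Then
\[
(1-2Cn^{-1/4})\,\mathcal M_{srs}(m_n)\le\mathcal M_{jps}(n)\le\mathcal M_{srs}(n),
\]
and the first inequality also holds with $\mathcal M_{rss}(n)$. Furthermore, for all $P,Q\in\mathcal P$,
\begin{equation}\label{kl}
\KL(J_P\,\|\,J_Q)\le\frac{H+1}2\,\KL(P\,\|\,Q).
\end{equation}
\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{transfer} with $\delta=2Cn^{-1/4}$. The second holds because a JPS sample contains an SRS sample of size $n$. For \eqref{kl}, the exact plan is a Markov kernel from $(N,X_1,\dots,X_N)$ to the JPS sample, and $N$ is independent of the data. The data processing inequality gives $n\,\KL(J_P\|J_Q)\le\E N\cdot\KL(P\|Q)$. Divide by $n$ and let $n\to\infty$.
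\end{proof}

For example, if $\mathcal M_{srs}(n)\sim An^{-a}$ and $H$ is fixed, then ranking cannot improve the rate, and it improves the constant by a factor of at most $\{(H+1)/2\}^a$. We next show that a vanishing error does not permit a smaller leading constant, even in a model with one parameter. Let $\Phi$ be the standard normal CDF.

\begin{theorem}\textbf{(Sharpness for approximate generation)}\label{approx}
Fix $H$, let ranking be perfect, and let $\mathcal P$ be the logistic location family. Suppose that $m/n\to\kappa$ with $0<\kappa<(H+1)/2$. For any sequence of methods that turn an SRS sample of size $m$ into $n$ pairs, let $\delta_n$ be the supremum over $\mathcal P$ of the total variation distance between the output and a JPS sample of size $n$. Then
\[
\liminf_{n\to\infty}\delta_n\ge\Phi\Big(\sqrt{\tfrac{H+1}{24}}\Big)-\Phi\Big(\sqrt{\tfrac\kappa{12}}\Big)>0 .
\]
The same holds for balanced RSS.
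\end{theorem}

\begin{proof}
Let $F_\theta$ be the logistic CDF with location $\theta$, whose density is $F_\theta(1-F_\theta)$. Up to a constant, the log-likelihood of a pair $(x,r)$ is $r\log F_\theta(x)+(H+1-r)\log\{1-F_\theta(x)\}$. Its first three derivatives in $\theta$ are bounded, and the first is $(H+1)F_\theta(x)-r$. Given the rank $r$, this has mean $0$ and variance $r(H+1-r)/(H+2)$, whose average over $r$ is $(H+1)/6$. For an ordinary observation the corresponding value is $1/3$.

By Taylor's formula and the central limit theorem, the log-likelihood ratio of $\theta=n^{-1/2}$ to $\theta=0$ converges under $\theta=0$ to $N(-I/2,I)$. Here $I=(H+1)/6$ for either ranked design, and $I=\kappa/3$ for the SRS sample. The total variation distance between the two hypotheses therefore tends to $2\Phi(\sqrt I/2)-1$. A Markov kernel does not increase this distance, so the distance for the ranked design is at most that for the SRS sample plus $2\delta_n$.
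\end{proof}

\begin{remark}
Much of the literature assumes only that the ranking is consistent, meaning that one rule is applied to all sets. This is not enough for our results. Let $X=\pm1$ with probabilities proportional to $e^{\pm\theta}$, let $H$ be even, and let $S$ be the sum of the measurements in a set. Rank the set in increasing order if $S\ge0$ and in decreasing order otherwise, with ties broken at random. At $\theta=0$, the Fisher information of $X$ is $1$ and that of $(X,R)$ is $\E\{\E(S\mid X,R)^2\}$. The sum of $X\,\mathrm{sign}\{R-(H+1)/2\}$ over the set is $H-|S|$ if $S\ge0$, and $-(H-|S|)$ otherwise. By exchangeability and the Cauchy--Schwarz inequality, the information of $(X,R)$ is at least
\[
\big[\E\{|S|(1-|S|/H)\}\big]^2=(\E|S|-1)^2\sim2H/\pi .
\]
For large $H$ this exceeds $(H+1)/2$, so \eqref{kl} fails for nearby parameter values.
\end{remark}

\section{Discussion}\label{Sec7}
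The factor $(H+1)/2$ entered the theory of ranked sampling as a bound on the efficiency of the sample mean. We showed that it is a property of the design itself. The $n$ measured units cost one observation each, and the $n(H-1)$ comparisons cost half an observation each, up to a total error of order $H\sqrt n$. This holds with exact distributions, for all sample sizes, set sizes, populations and score-based rankings. As a result, every minimax or Bayes lower bound for SRS yields one for JPS and balanced RSS without further analysis.

Some questions remain. We did not optimize the constant $C$, and the value given by the proof is large, so our bounds improve on $nH$ only for large $n$. For JPS the order of the remainder is settled by \eqref{main}, but its asymptotic constant is not. For balanced RSS we know only that the remainder lies between $0$ and $CH\sqrt n$. Unbalanced designs have other leading constants: the proof of Theorem \ref{lower} shows that measuring only the set maxima requires all $nH$ observations. It would be of interest to find explicit optimal plans for general allocations, for multistage designs, and for JPS with several rankers.

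\end{document}
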